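\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\En}{E_{\mathsf n}}
\newcommand{\Ex}{E_{\mathsf x}}
\newcommand{\Sh}{\mathrm{Shapley}\langle q\rangle}
\newcommand{\Prob}{\mathsf{CRPQShapley}\langle q\rangle}
\newcommand{\FPSP}{\mathrm{FP}^{\#\mathrm P}}
\newcommand{\C}{\mathcal C}
\newcommand{\fail}{\mathrm{fail}}

\title{A Short Hardness Proof for the Shapley Value\\ of Regular Path Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Shapley value measures how much an edge of a labeled graph contributes to an
answer of a path query, where some edges may be declared exogenous (always
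present). Khalil and Kimelfeld proved that computing it is $\FPSP$-complete for
every quantifier-free conjunctive regular path query with a non-redundant atom
that accepts a word of length at least three. The known proofs recover the number
of coalitions of each size from a system of linear equations, and they rest on
the hardness of a bipartite counting problem. We give a proof that needs neither.
It reduces directly from \#SAT: we pad a game to a prime number $p$ of players,
and a single Shapley value then gives the number of satisfying assignments
modulo~$p$.

We also give short proofs of the accompanying results for edges, namely the
polynomial-time case and the approximation dichotomy for queries without
redundant atoms. The proofs yield three extensions in the same setting. The
algorithm for words of length at most two applies to conjunctions as well as to
single atoms. For a regular path query with an infinite language, multiplicative
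approximation is intractable even on acyclic graphs with exogenous edges, unless
$\mathrm{NP}\subseteq\mathrm{BPP}$. Finally, the hardness theorem holds, with the
same length three, when the players are vertices.
\end{abstract}

\section{Introduction}\label{sec:intro}

A graph database stores its data as a directed graph with labeled edges, and is
commonly queried through the labels of its paths. A \emph{regular path query}
(RPQ) selects the pairs of vertices that are joined by a path whose label belongs
to a regular language, and a \emph{conjunctive regular path query} (CRPQ) imposes
several such conditions at once~\cite{CMW87,CM90}. To explain an answer, one may
ask how much of it is due to each edge. Livshits et al.~\cite{LBKS21} addressed
the analogous question for relational databases by treating facts as players in a
cooperative game and scoring them by the \emph{Shapley value}~\cite{Sha53}.
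Khalil and Kimelfeld~\cite{KK23} carried this approach over to CRPQs. Their main
hardness theorem says that the Shapley value of an edge is $\FPSP$-complete as
soon as a non-redundant atom of the query accepts a word of length at least
three.

Their proof is a chain of three reductions that starts at the Shapley value for
the relational query
$Q_{\mathsf{RST}}=\exists x,y\,[R(x)\wedge S(x,y)\wedge T(y)]$. Most of the work
lies in the hardness of that problem, which is due to Livshits et
al.~\cite{LBKS21}. They reduce from counting the independent sets of a bipartite
graph, which is hard by a theorem of Provan and Ball~\cite{PB83}. Like Aziz and
de Keijzer~\cite{AK14}, they collect the Shapley values of many related games in
a linear system, whose unknowns are counts of coalitions by size, and whose
matrix is invertible by a determinant formula for factorials~\cite{Bac02}.

Two other routes have since been given. Kara, Olteanu and Suciu~\cite{KOS24}
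treat $Q_{\mathsf{RST}}$ by substituting disjunctions for variables and solving a
linear system, again starting from the result of Provan and Ball. Bienvenu,
Figueira and Lafourcade~\cite{BFL24} invert a linear system to reduce fixed-size
model counting to the Shapley value, and derive the case of RPQs from the
hardness of model counting for $Q_{\mathsf{RST}}$. Both papers establish general
connections to model counting that go well beyond the theorem considered here. As
proofs of hardness, however, all three routes have the same two components: an
interpolation argument, and a bipartite counting problem whose hardness is a
separate theorem. Interpolation is still the usual technique for hardness of the
Shapley value (see, e.g., Standke et al.~\cite{STGK26}).

\paragraph*{Contribution}
We prove the theorem of Khalil and Kimelfeld, in full generality, without either
component. Interpolation is needed in the earlier proofs because the Shapley
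value gives different weights to coalitions of different sizes: among $p$
players, a coalition of size $j$ has weight proportional to $j!\,(p-1-j)!$. But
if $p$ is prime, then
\[
  j!\,(p-1-j)!\equiv-(-1)^j\pmod p .
\]
Modulo $p$ the weights are just signs, so we never have to separate the sizes.
The signs also remove the second component. They let unwanted coalitions cancel
in pairs, so that a signed count of independent sets in a bipartite graph
\emph{equals} the number of satisfying assignments of a given formula. The result
is one reduction from \#SAT. Apart from the hardness of \#SAT, it uses only three
textbook facts about primes.

We then reprove the other results of~\cite{KK23} on edges. For approximation, a
direct reduction from SAT replaces their use of the theorem of Fortune, Hopcroft
and Wyllie~\cite{FHW80} on disjoint paths. We work throughout in the setting
of~\cite{KK23}: the query is fixed and has no quantified variables, and the input
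may contain exogenous items. In this setting, the proofs also answer questions
that were left open there. We obtain an exact dichotomy for all CRPQs without
redundant atoms, inapproximability on acyclic graphs for RPQs with infinite
languages (unless $\mathrm{NP}\subseteq\mathrm{BPP}$), and the hardness theorem
for vertices at length three rather than four.

Several ingredients are borrowed. Encoding a bipartite graph by paths, and
attaching the result to a witness of non-redundancy, are ideas of~\cite{KK23}.
Padding a game with extra players is also how the equations
of~\cite{LBKS21,BFL24} are generated. Our cancellation gadget is a bipartite
variant of the one that Roune and S\'aenz-de-Cabez\'on~\cite{RS13} use for the
Euler characteristic of a simplicial complex. Proving hardness one prime at a
time goes back to Valiant~\cite{Val79a}; closest in spirit is the reduction of
Brightwell and Winkler~\cite{BW91} for counting linear extensions. What we add is
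the use of a prime number of players to turn the Shapley value into a signed
count. We are not aware of an earlier hardness proof for the Shapley value along
these lines.

\paragraph*{Paper organization.}
Sections~\ref{sec:prelim} and~\ref{sec:edges} contain the definitions.
Section~\ref{sec:exact} treats exact computation, and the whole proof of the main
theorem is in Section~\ref{sec:exact-hard}. Section~\ref{sec:approx} treats
approximation, Section~\ref{sec:vertices} treats vertices, and
Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}

Our definitions are those of~\cite{KK23}.

\subsection{Graphs and Path Queries}

Fix a finite alphabet $\Sigma$. A \emph{graph} $G=(V,E)$ has a finite set $V$ of
vertices and a set $E\subseteq V\times\Sigma\times V$ of directed, labeled edges.
For $F\subseteq E$ we write $G[F]$ for $(V,F)$. A path may be empty and may
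repeat vertices and edges. It \emph{spells} the word formed by its labels. To add
a \emph{fresh path} between two vertices is to add a path whose inner vertices
are all new.

A \emph{CRPQ} has the form
\[
  q[x_1,\dots,x_k]=\bigwedge_{i=1}^{\ell}(y_i,r_i,z_i),
\]
where $y_i,z_i\in\{x_1,\dots,x_k\}$ and $r_i$ is a regular expression with
language $L(r_i)$. A tuple $\vec u\in V^k$ assigns a vertex to each variable.
Atom $i$ \emph{holds} in $G$ at $\vec u$ if some path from the vertex of $y_i$ to
the vertex of $z_i$ spells a word of $L(r_i)$, and otherwise it \emph{fails}. We
set $q[\vec u](G)=1$ if all atoms hold, and $q[\vec u](G)=0$ otherwise. An
\emph{RPQ} is a query $(x,r,y)$ with one atom and two distinct variables.

An atom is \emph{non-redundant} if deleting it changes the answers on some graph.
Equivalently, for some graph and tuple, this atom fails and all the others hold.
A CRPQ is \emph{without redundancy} if all its atoms are non-redundant. Every RPQ
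is without redundancy, as two isolated vertices show.

\subsection{The Shapley Value}

A \emph{cooperative game} on a set $A$ of $m$ players is a function
$f\colon 2^A\to\mathbb R$ with $f(\emptyset)=0$. Order the players uniformly at
random, and let $B$ be the set of those that precede the player $a$. The
\emph{Shapley value} of $a$ is the expectation of $f(B\cup\{a\})-f(B)$, that is,
\[
  \sum_{B\subseteq A\setminus\{a\}}\frac{|B|!\,(m-1-|B|)!}{m!}
  \bigl(f(B\cup\{a\})-f(B)\bigr).
\]

\section{The Shapley Value of Edges}\label{sec:edges}

The edges of an input graph $G$ are partitioned into a set $\En$ of
\emph{endogenous} edges, which are the players, and a set $\Ex$ of
\emph{exogenous} edges, which are always present. We write $m=|\En|$. For a CRPQ
$q$ and a tuple $\vec u$, we denote by $\Sh(G,\vec u,e)$ the Shapley value of
$e\in\En$ in the game
\[
  f(B)=q[\vec u](G[B\cup\Ex])-q[\vec u](G[\Ex]).
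\]
For each fixed $q$, the problem $\Prob$ asks for this rational number, given $G$
with its partition, $\vec u$ and $e$.

A coalition $B\subseteq\En$ \emph{wins} if $q[\vec u](G[B\cup\Ex])=1$, and
\emph{loses} otherwise. It is \emph{pivotal} for $e$ if $B$ loses and
$B\cup\{e\}$ wins. Adding edges never falsifies a query, so
\begin{equation}\label{eq:pivot}
  m!\cdot\Sh(G,\vec u,e)=\sum_{B\text{ pivotal for }e}|B|!\,(m-1-|B|)!\,.
\end{equation}
This integer counts the orderings of $\En$ in which the predecessors of $e$ form
a pivotal coalition.

\section{Complexity of Exact Computation}\label{sec:exact}

\subsection{Results}

The main theorem is the following. As in~\cite{KK23,LBKS21}, hardness is under
polynomial-time Turing reductions.

\begin{theorem}[Hardness; {\cite[Theorem 4.1]{KK23}}]\label{thm:hard}
Suppose that atom $i$ of the CRPQ $q$ is non-redundant, and that some word of
$L(r_i)$ has length at least three. Then $\Prob$ is $\FPSP$-complete.
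\end{theorem}

The next theorem is given in~\cite{KK23} for RPQs.

\begin{theorem}[Tractability]\label{thm:easy}
If no atom of the CRPQ $q$ accepts a word of length more than two, then $\Prob$
can be solved in polynomial time.
\end{theorem}

\begin{corollary}
For a CRPQ $q$ without redundancy, and in particular for an RPQ, $\Prob$ is
$\FPSP$-complete if some atom accepts a word of length at least three, and can be
solved in polynomial time otherwise.
\end{corollary}

\subsection{Proof of Hardness}\label{sec:exact-hard}

We reduce from \#SAT, the \#P-complete problem of computing the number
$\#\varphi$ of satisfying assignments of a CNF formula $\varphi$~\cite{Val79b}.
We use three standard facts (see, e.g.,~\cite{Sho09}).
\begin{itemize}
\item \emph{Wilson's theorem:} $(p-1)!\equiv-1\pmod p$ for every prime $p$.
\item \emph{Chebyshev's bound:} the $j$th prime is $O(j\log j)$.
\item \emph{Chinese remaindering:} for distinct primes $p_1,\dots,p_n$, an
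integer in $[0,p_1\cdots p_n)$ can be computed in polynomial time from its
residues modulo these primes.
\end{itemize}

We first write $\#\varphi$ as a signed count. Let $\varphi$ have the variables
$v_1,\dots,v_n$, where $n\ge1$, and regard its clauses as sets of literals. Let
$U$ consist of the literals $v_j,\bar v_j$ and a new element $d_j$ for each $j$.
Let $\C$ consist of the clauses of $\varphi$ and, for each $j$, the three pairs
\[
  \{v_j,\bar v_j\},\qquad\{v_j,d_j\},\qquad\{\bar v_j,d_j\}.
\]
Let $H$ be the undirected bipartite graph with sides $U$ and $\C$ in which
$\lambda\in U$ is adjacent to $C\in\C$ when $\lambda\in C$.

\begin{lemma}\label{lem:signs}
$\sum_I(-1)^{|I|}=\#\varphi$, where $I$ ranges over the independent sets of $H$.
\end{lemma}

\begin{proof}
An independent set consists of a set $A\subseteq U$ and any collection of members
of $\C$ that are disjoint from $A$. If there is such a member, then the even and
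odd collections cancel. The sum therefore equals $\sum_A(-1)^{|A|}$ over the sets
$A$ that meet every member of $\C$. These are the sets that meet every clause and
contain at least two elements of every triple $\{v_j,\bar v_j,d_j\}$.

If such an $A$ contains both $v_j$ and $\bar v_j$ for some $j$, take the least
such $j$ and add or remove $d_j$. This matches these sets in pairs of opposite
signs. Each remaining set consists of $d_1,\dots,d_n$ and exactly one literal of
each variable, and meets every clause. So the remaining sets correspond
bijectively to the satisfying assignments, and all have the even size $2n$.
\end{proof}

Next, we observe that a non-redundant atom can test connectivity. For a language
$L$, an \emph{$L$-network} is a graph with distinct vertices $s$ and $t$ such
that no edge enters $s$, leaves $t$, or goes directly from $s$ to $t$, and every
$s$--$t$ path spells a word of $L$.

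\begin{lemma}\label{lem:attach}
Let atom $i$ of $q$ be non-redundant. Given an $L(r_i)$-network $N$, we can build
in polynomial time a tuple $\vec u$ and a graph $G$, whose edges are those of $N$
and a further set $E_0$, such that for every set $F$ of edges of $N$,
\[
  q[\vec u](G[E_0\cup F])=1\iff N[F]\text{ has an $s$--$t$ path}.
\]
\end{lemma}

\begin{proof}
Fix a graph $G_0=(V_0,E_0)$ and a tuple $\vec u$ at which atom $i$ alone fails.
Let $s_0$ and $t_0$ be the vertices of $y_i$ and $z_i$, which may coincide. Form
$G$ from disjoint copies of $G_0$ and $N$ by identifying $s$ with $s_0$ and $t$
with $t_0$. The other atoms hold in $G[E_0\cup F]$ because they hold in $G_0$. If
$N[F]$ has an $s$--$t$ path, then atom $i$ holds as well.

Conversely, a path that witnesses atom $i$ cannot stay in $G_0$. It can leave
$V_0$ only by an edge of $N$ out of $s$, and can next return to $V_0$, as it
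must, only by an edge of $N$ into $t$. This part of it is an $s$--$t$ path of
$N[F]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
The problem is in $\FPSP$, since the orderings counted by~\eqref{eq:pivot} can be
recognized in polynomial time.

For hardness, fix a word $awb\in L(r_i)$, where $a,b\in\Sigma$ and $w$ is
nonempty. Given $\varphi$, let $h=|U|+|\C|$, and let $p>h$ be a prime. Start from
the vertices $s$, $t$ and those of $H$, and add:
\begin{itemize}
\item an edge $e_\lambda=(s,a,\lambda)$ for each $\lambda\in U$, and an edge
$e_C=(C,b,t)$ for each $C\in\C$;
\item a fresh path from $\lambda$ to $C$ that spells $w$, whenever
$\lambda\in C$;
\item $p-h$ fresh \emph{padding paths} from $s$ to $t$, each spelling $awb$.
\end{itemize}
Every $s$--$t$ path spells $awb$, so this is an $L(r_i)$-network, and
Lemma~\ref{lem:attach} yields $G$ and $\vec u$. Let the endogenous edges be the
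edges $e_\lambda$, the edges $e_C$, and the first edge of each padding path.
There are exactly $p$ of them. Let $e$ be the first edge of one padding path.

A coalition wins if and only if it contains the first edge of a padding path, or
two edges $e_\lambda,e_C$ with $\lambda\in C$. Hence the coalitions pivotal for
$e$ are exactly the losing ones, and these are the sets $\{e_x:x\in I\}$ with $I$
independent in $H$. For $0\le j<p$ we have
$j!\equiv(-1)^j(p-1)(p-2)\cdots(p-j)\pmod p$, and so
\[
  j!\,(p-1-j)!\equiv(-1)^j(p-1)!\equiv-(-1)^j\pmod p .
\]
By~\eqref{eq:pivot} and Lemma~\ref{lem:signs},
\begin{equation}\label{eq:main}
  p!\cdot\Sh(G,\vec u,e)=\sum_I|I|!\,(p-1-|I|)!
  \equiv-\sum_I(-1)^{|I|}=-\#\varphi\pmod p .
\end{equation}
Thus one oracle call gives $\#\varphi$ modulo $p$. Make this call for each of the
$n$ smallest primes above $h$. They are among the first $h+n$ primes, so their
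values are polynomially bounded, and we can find them and build the graphs in
polynomial time. Their product exceeds $2^n\ge\#\varphi$, so Chinese remaindering
gives $\#\varphi$.
\end{proof}

\begin{example}
Let $\varphi$ have one variable and no clauses, so that $\#\varphi=2$. Then $H$
is a hexagon. It has $1,6,9,2$ independent sets of sizes $0,1,2,3$, and
$1-6+9-2=2$. For $p=7$, the left side of~\eqref{eq:main} is
\[
  0!\,6!+6\cdot1!\,5!+9\cdot2!\,4!+2\cdot3!\,3!=1944\equiv-2\pmod 7 .
\]
\end{example}

\subsection{Proof of Tractability}

\begin{proof}[Proof of Theorem~\ref{thm:easy}]
By~\eqref{eq:pivot}, it suffices to count the pivotal coalitions of each size.
Let $T$ be the set of vertices in $\vec u$. Partition $E$ into \emph{blocks}: one
(possibly empty) for the edges with both ends in $T$; one for each vertex outside
$T$, containing the edges between that vertex and $T$ in either direction; and a
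singleton for each remaining edge. A block has at most $(k^2+2k)|\Sigma|$ edges,
which is a constant. Every path of length at most two with both ends in $T$ lies
within one block.

For a set $J$ of atoms and $F\subseteq E$, let $\fail_J(F)$ be $1$ if all atoms
of $J$ fail in $G[F]$ at $\vec u$, and $0$ otherwise. Then
$\fail_J(F)=\prod_K\fail_J(F\cap K)$, where $K$ ranges over the blocks. By
inclusion--exclusion, $q[\vec u](G[F])=\sum_J(-1)^{|J|}\fail_J(F)$. Writing
$A=\En\setminus\{e\}$, we get for every $D\subseteq E$ the polynomial identity
\[
  P_D(Z):=\sum_{B\subseteq A}q[\vec u](G[B\cup D])\,Z^{|B|}
  =\sum_J(-1)^{|J|}\prod_K\ \sum_{B\subseteq A\cap K}
   \fail_J\bigl(B\cup(D\cap K)\bigr)Z^{|B|}.
\]
Each sum on the right has a bounded number of terms, so $P_D$ can be expanded in
polynomial time. The number of pivotal coalitions of size $j$ is the coefficient
of $Z^j$ in $P_{\Ex\cup\{e\}}-P_{\Ex}$.
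\end{proof}

\section{Complexity of Approximation}\label{sec:approx}

A \emph{multiplicative approximation} of ratio $\rho\ge1$ for a quantity $S\ge0$
is a randomized algorithm whose output lies in $[S/\rho,\rho S]$ with probability
at least $2/3$. A \emph{multiplicative FPRAS} takes $\epsilon,\delta\in(0,1)$ and
achieves the ratio $1+\epsilon$ with probability at least $1-\delta$, in time
polynomial in the input size, $1/\epsilon$ and $\log(1/\delta)$.

\subsection{Results}

The following is the dichotomy of~\cite[Section 5]{KK23}, together with an
additional claim on acyclic graphs.

\begin{theorem}\label{thm:approx}
The following hold for every CRPQ $q$ without redundancy.
\begin{enumerate}
\item If all the languages $L(r_i)$ are finite, then $\Prob$ admits a
multiplicative FPRAS.
\item If some $L(r_i)$ is infinite, then $\Prob$ admits no polynomial-time
multiplicative approximation of any ratio, unless
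$\mathrm{NP}\subseteq\mathrm{BPP}$. If $q$ is an RPQ, this holds even on acyclic
graphs (with exogenous edges allowed).
\end{enumerate}
\end{theorem}

\subsection{Proof of Hardness}

A multiplicative approximation distinguishes zero from nonzero. By
\eqref{eq:pivot}, it thus suffices to show that deciding the existence of a
pivotal coalition is NP-hard. The construction is in the style of the one that
Gabow, Maheshwari and Osterweil~\cite{GMO76} use for paths that avoid forbidden
pairs. Here, a pair is forbidden by an exogenous shortcut.

Let $\varphi$ have the variables $v_1,\dots,v_n$ and the clauses
$C_1,\dots,C_c$. Define an unlabeled acyclic digraph $D_\varphi$ by the following
arcs.
\begin{itemize}
\item The \emph{first half} has the arcs $a_{j-1}\to\lambda\to a_j$ for
$1\le j\le n$ and $\lambda\in\{v_j,\bar v_j\}$.
\item The \emph{second half} has the arcs $b_{j-1}\to(j,\lambda)\to b_j$ for
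$1\le j\le c$ and $\lambda\in C_j$.
\item The halves are joined by the arc $e$ from $a_n$ to $b_0$, and by a
\emph{shortcut} $\bar\lambda\to(j,\lambda)$ for each $j$ and $\lambda\in C_j$,
where $\bar\lambda$ is the literal opposite to $\lambda$.
\end{itemize}
The shortcuts are exogenous, and all other arcs are endogenous. A coalition wins
if, together with the shortcuts, it contains a path from $a_0$ to $b_c$.

\begin{lemma}\label{lem:sat}
Some coalition in $D_\varphi$ is pivotal for $e$ if and only if $\varphi$ is
satisfiable.
\end{lemma}

\begin{proof}
Let $B$ be pivotal, and let $P$ be a path witnessing that $B\cup\{e\}$ wins. Then
$P$ uses $e$. No arc returns to the first half, so $P$ uses no shortcut. It
therefore visits one literal of each variable, which we set to true, and one
vertex $(j,\lambda)$ for each clause $C_j$. If such a $\lambda$ were false, then
$P$ would visit $\bar\lambda$, and the shortcut $\bar\lambda\to(j,\lambda)$ would
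let $B$ win without $e$. So every clause is satisfied.

Conversely, given a satisfying assignment, let $P$ go from $a_0$ to $b_c$ through
the true literals, through $e$, and through a vertex $(j,\lambda)$ with $\lambda$
true for each $j$. Let $B$ consist of the arcs of $P$ other than $e$, so that
$B\cup\{e\}$ wins. Without $e$, a path from $a_0$ can enter the second half only
by a shortcut out of a true literal. It then arrives at some $(j,\lambda)$ with
$\lambda$ false, whose only outgoing arc is not in $B$. So $B$ loses.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:approx}(2)]
By the pumping lemma, $\alpha\beta^*\gamma\subseteq L(r_i)$ for some words
$\alpha,\beta,\gamma$ with $\beta$ nonempty. Replacing $\alpha$ by $\alpha\beta$
and $\gamma$ by $\beta\gamma$ makes all three nonempty. Replace each arc of
$D_\varphi$ by a fresh path that spells $\beta$. Add fresh paths that spell
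$\alpha$ from a new vertex $s$ to $a_0$, and $\gamma$ from $b_c$ to a new vertex
$t$. The result is an acyclic $L(r_i)$-network, to which we apply
Lemma~\ref{lem:attach}. For each endogenous arc, make the first edge of its path
endogenous, and make all other edges exogenous. The resulting game is that of
$D_\varphi$. By Lemma~\ref{lem:sat}, the edge that represents $e$ has a nonzero
Shapley value exactly when $\varphi$ is satisfiable. A polynomial-time
multiplicative approximation would thus put SAT in BPP. For an RPQ, the network
itself serves as the input graph, with $\vec u=(s,t)$.
\end{proof}

\subsection{Proof of Tractability}

This is the sampling argument of~\cite{KK23}, which we include for completeness.

\begin{proof}[Proof of Theorem~\ref{thm:approx}(1)]
Let $g$ be $\ell$ times an upper bound on the word lengths in the languages
$L(r_i)$, and let $S=\Sh(G,\vec u,e)$. Suppose that $S>0$, and let $B$ be
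pivotal. Choose a witnessing path for each atom in $G[B\cup\{e\}\cup\Ex]$, and
let $B'$ consist of the edges of $B$ on these paths. Then $B'$ is pivotal and
$|B'|\le g$. Its term in~\eqref{eq:pivot} shows that $S\ge m^{-g-1}$.

Now sample $M$ independent uniform orderings of $\En$, and output the fraction in
which the predecessors of $e$ form a pivotal coalition. If $S=0$, the output is
$0$. Otherwise, put $\eta=\epsilon m^{-g-1}/2\le\epsilon S/2$. By Hoeffding's
inequality~\cite{Hoe63}, the output differs from $S$ by more than $\eta$ with
probability at most $2\exp(-2M\eta^2)$. This is at most $\delta$ for
$M=\lceil\ln(2/\delta)/(2\eta^2)\rceil$. An error of at most $\epsilon S/2$ is
within the ratio $1+\epsilon$.
\end{proof}

\section{Shapley Value of Vertices}\label{sec:vertices}

In the vertex version of the problem, the vertices are partitioned into
endogenous and exogenous ones. A coalition of endogenous vertices wins if the
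query holds at $\vec u$ in the subgraph induced by the coalition and the
exogenous vertices. Khalil and Kimelfeld~\cite[Section 6]{KK23} obtain hardness
from words of length four and leave length three open. In our reduction the
players already correspond to vertices, so no extra letter is needed.

\begin{theorem}
If a non-redundant atom of the CRPQ $q$ accepts a word of length at least three,
then computing the Shapley value of a vertex for $q$ is $\FPSP$-complete.
\end{theorem}

\begin{proof}
Membership is as before. For hardness, take the graph $G$ from the proof of
Theorem~\ref{thm:hard}. Let the endogenous vertices be those of $H$ and the first
inner vertex of each padding path, $p$ vertices in all. Apply the equivalence of
Lemma~\ref{lem:attach} to the set $F$ of network edges whose ends are both
present. It shows that a coalition wins if and only if it contains a vertex of a
padding path or two adjacent vertices of $H$. This is the same game as before.
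Hence~\eqref{eq:main} holds for the endogenous vertex of a padding path, and we
recover $\#\varphi$ in the same way.
\end{proof}

\section{Concluding Remarks}\label{sec:conclusion}

With a prime number $p$ of players, the Shapley value scaled by $p!$ is, modulo
$p$, a signed count of pivotal coalitions. This turns the hardness theorem for
CRPQs into a direct reduction from \#SAT. The congruence holds in every monotone
game with values in $\{0,1\}$, so it may replace interpolation for other classes
of games that can be padded with players who win on their own.

Our reductions use exogenous items, as the problem definition of~\cite{KK23}
allows, and make no claim about inputs in which everything is endogenous. Our
result on acyclic graphs is stated only for RPQs, since the witness of
non-redundancy for a general CRPQ may force a cycle. We have also not considered
queries with quantified variables.

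\begin{thebibliography}{99}
\small

\bibitem{AK14}
H.~Aziz and B.~de Keijzer.
Shapley meets Shapley.
In \emph{STACS}, 2014. arXiv:1307.0332.

\bibitem{Bac02}
R.~Bacher.
Determinants of matrices related to the Pascal triangle.
\emph{J. Th\'eor. Nombres Bordeaux}, 14(1):19--41, 2002.

\bibitem{BFL24}
M.~Bienvenu, D.~Figueira, and P.~Lafourcade.
When is Shapley value computation a matter of counting?
In \emph{PODS}, 2024. arXiv:2312.14529.

\bibitem{BW91}
G.~Brightwell and P.~Winkler.
Counting linear extensions.
\emph{Order}, 8(3):225--242, 1991.

\bibitem{CM90}
M.~P. Consens and A.~O. Mendelzon.
GraphLog: a visual formalism for real life recursion.
In \emph{PODS}, 1990.

\bibitem{CMW87}
I.~F. Cruz, A.~O. Mendelzon, and P.~T. Wood.
A graphical query language supporting recursion.
In \emph{SIGMOD}, 1987.

\bibitem{FHW80}
S.~Fortune, J.~Hopcroft, and J.~Wyllie.
The directed subgraph homeomorphism problem.
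\emph{Theor. Comput. Sci.}, 10:111--121, 1980.

\bibitem{GMO76}
H.~N. Gabow, S.~N. Maheshwari, and L.~J. Osterweil.
On two problems in the generation of program test paths.
\emph{IEEE Trans. Software Eng.}, 2(3):227--231, 1976.

\bibitem{Hoe63}
W.~Hoeffding.
Probability inequalities for sums of bounded random variables.
\emph{J. Amer. Statist. Assoc.}, 58(301):13--30, 1963.

\bibitem{KOS24}
A.~Kara, D.~Olteanu, and D.~Suciu.
From Shapley value to model counting and back.
In \emph{PODS}, 2024. arXiv:2306.14211.

\bibitem{KK23}
M.~Khalil and B.~Kimelfeld.
The complexity of the Shapley value for regular path queries.
In \emph{ICDT}, LIPIcs 255, pages 11:1--11:19, 2023.
We refer to the version arXiv:2212.07720.

\bibitem{LBKS21}
E.~Livshits, L.~Bertossi, B.~Kimelfeld, and M.~Sebag.
The Shapley value of tuples in query answering.
\emph{Log. Methods Comput. Sci.}, 17(3):22:1--22:33, 2021.

\bibitem{PB83}
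J.~S. Provan and M.~O. Ball.
The complexity of counting cuts and of computing the probability that a graph is
connected.
\emph{SIAM J. Comput.}, 12(4):777--788, 1983.

\bibitem{RS13}
B.~H. Roune and E.~S\'aenz-de-Cabez\'on.
Complexity and algorithms for Euler characteristic of simplicial complexes.
\emph{J. Symbolic Comput.}, 50:170--196, 2013. arXiv:1112.4523.

\bibitem{Sha53}
L.~S. Shapley.
A value for $n$-person games.
In \emph{Contributions to the Theory of Games II}, pages 307--317. Princeton
University Press, 1953.

\bibitem{Sho09}
V.~Shoup.
\emph{A Computational Introduction to Number Theory and Algebra}.
Cambridge University Press, second edition, 2009.

\bibitem{STGK26}
C.~Standke, N.~Tziavelis, W.~Gatterbauer, and B.~Kimelfeld.
The importance of parameters in ranking functions.
arXiv:2601.06001, 2026.

\bibitem{Val79a}
L.~G. Valiant.
The complexity of computing the permanent.
\emph{Theor. Comput. Sci.}, 8(2):189--201, 1979.

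\bibitem{Val79b}
L.~G. Valiant.
The complexity of enumeration and reliability problems.
\emph{SIAM J. Comput.}, 8(3):410--421, 1979.

\end{thebibliography}

\end{document}
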